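# Logarithmically Many Compilations Suffice for LLM-Compiled Bayesian Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

In LLM-compiled Bayesian optimisation (BO), a large language model (LLM) turns task context into a Gaussian process (GP) model. Yu et al. (2026) show that an ideal random compiler can express any belief on average over its outputs, but their regret bound needs the individual outputs to be nearly correct. We ask how many calls are needed when the compiler is correct only on average. A call may then reveal just one posterior draw. For a GP objective on $K$ designs, we show that $O(\log KT)$ calls over the whole horizon $T$ suffice for expected regret $O(\sqrt{T\gamma_T\log KT})$, the rate of GP-UCB with a known kernel. The number of calls does not depend on the kernel, and the guarantee survives a small constant total-variation error in every call. For $K=T^3$, this number is optimal up to a constant. For error-free compilers we also determine the trade-off: with $N$ calls, the worst-case loss relative to the GP-UCB rate is a factor $T^{\Theta(1/N)}$, for $N$ up to order $\log T/\log\log T$.

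## 1 Introduction

BO chooses expensive evaluations with the help of a probabilistic belief about the objective. Yu et al. (2026) formalise the practice of having an LLM compile that belief from task context. Part of its attraction is cost: a compiled model can be reused, whereas LLM-in-the-loop methods call the LLM at every step.

Their theory contains two notions of a correct compiler. The regret bound (their Theorem 5.2) measures the KL error of each deployed GP. The general expressivity result (their Theorem A.1) asks only that the *mixture* of the compiler's outputs equal the true belief, and its construction outputs a point mass at a random function. This describes a compiler that states a confident guess each time, with guesses that vary as the true uncertainty does. Its KL error is infinite, so the regret bound says nothing about it.

This raises a question: **how many times must a compiler that is correct only on average be called?** One call per step suffices, by Thompson sampling. One might expect at least as many calls as the effective dimension of the kernel, since fewer draws cannot identify the covariance. We show that the covariance is not needed. The optimiser can randomise its evaluations and use the compiler to locate the designs that remain uncertain.

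We make three contributions. (1) We formulate the call complexity of on-average compilation. (2) We give a harness that attains the GP-UCB rate with logarithmically many calls. (3) We prove lower bounds that match its number of calls for imperfect compilers, and its trade-off between calls and regret for exact ones.

## 2 Related work

With a known prior, GP-UCB (Srinivas et al., 2010) and Thompson sampling (Russo and Van Roy, 2014) attain the benchmark rate, the latter with $T$ posterior draws. Batched Thompson sampling (Kalkanlı and Özgür, 2021; Karbasi et al., 2021) reduces the number of posterior updates but still draws at every step. Calandriello et al. (2022) switch designs rarely, using the kernel to decide when. Ensemble sampling in dimension $d$ works with order $d\log T$ models (Janz et al., 2024), and needs at least $d/2$ (Janz et al., 2026). It updates these models using known features.

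The closest guarantee with an entirely unknown mean and kernel is that of Wang et al. (2018). They bound simple regret using more than $T$ noisy draws from the prior. Our draws come from the current posterior, which is a stronger form of access. We know of no earlier guarantee in which their total number is logarithmic for every kernel. Errors in the sampler are also known to be costly: a small constant divergence can give Thompson sampling linear regret (Phan et al., 2019).

Our harness combines existing ideas. Elimination in $O(\log\log T)$ phases is due, for GP bandits, to Li and Scarlett (2022), and was refined by Ma et al. (2026). Salgia et al. (2024) explore the active set at random. All three use the kernel. Sampling by weight and then upweighting the points left uncovered is the method of Clarkson (1995). Related iterations appear in leverage-score sampling (Cohen et al., 2015) and, with Gaussian sketches, in computing John ellipsoids (Cohen et al., 2019).

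## 3 On-average compilation as posterior sampling

Let $\mathcal X$ contain $K\ge2$ designs. The context determines a true belief $f\sim\mathrm{GP}(\mu,k)$ with $|\mu(x)|\le1$ and $k(x,x)\le1$. At step $t\le T$, the optimiser evaluates $x_t$ and observes $f(x_t)$ plus independent standard normal noise. Its regret is $R_T=\sum_t(\max f-f(x_t))$. Write $P_t$ for the posterior after $t$ evaluations and $\sigma_t^2(x)$ for its variance. Define

$$
\gamma_T=\max_{x_1,\dots,x_T}\tfrac12\log\det\big(I+[k(x_i,x_j)]\big),\qquad \Gamma=\max\{\gamma_T,\log T\},
$$

$$
L=\log(KT),\qquad U_T=\sqrt{T\,\Gamma L}.
$$

If some design has unit variance, then $\Gamma\le2\gamma_T$, so $U_T$ is the usual GP-UCB rate. We assume throughout that $T\ge2$ and $\log K\le\sqrt T$.

The optimiser is told $\mathcal X$ and $T$, but not $\mu$, $k$ or $\gamma_T$. Between evaluations it may *call* the compiler. The compiler sees the context and the transcript so far, but not $f$. It returns a random GP, from which the optimiser draws a function $h$.

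The compiler is **$\varepsilon$-faithful on average** if, at every call and for every transcript, the conditional law of $h$ is within total-variation distance $\varepsilon$ of the current posterior. The error may be adversarial. We call the case $\varepsilon=0$ **exact**. It is the distribution-valued representation of Yu et al., with the history included in the context. One exact compiler is their **point-mass compiler**, which draws $h\sim P_t$ and returns $\mathrm{GP}(h,0)$.

## 4 A harness that recompiles rarely

### 4.1 Reweighting within a phase

A phase receives an active set $\mathcal X_s$, a ratio $r$, a batch size $n$, and a number of rounds $J$ divisible by 20. All active designs start with weight 1. In round $j=1,\dots,J$:

1. Let $p_j$ be proportional to the weights. Evaluate $n$ independent draws from $p_j$.
2. Call the compiler twice to obtain $h_j,h_j'$, and set $D_j=|h_j-h_j'|$.
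3. Let $q_j=\min\{q\ge0:p_j(D_j>q)\le1/r\}$.
4. *Promote* each design with $D_j(x)>q_j$ by multiplying its weight by $r$.

Let $\hat q$ be the $(17J/20)$-th smallest $q_j$, and let $\hat f(x)$ be a median of $h_1(x),\dots,h_J(x)$. With $\beta=4\sqrt L$ and $W=\beta r\hat q$, the phase returns

$$
\mathcal X_{s+1}=\Big\{x\in\mathcal X_s:\hat f(x)\ge\max_{\mathcal X_s}\hat f-2W\Big\}.
$$

Random evaluations make the variance small on average under $p_j$. A design that stayed uncertain would be promoted in most rounds, which is impossible because the total weight at most doubles per round.

### 4.2 The phase schedule

Fix $r_\circ\ge2^{40}$ and $\lambda\in\{0,480\}$. Let $S$ be the least positive integer with $r_\circ^{16(3/2)^{S-1}}\ge\sqrt T$. Starting from $\mathcal X_1=\mathcal X$, phase $s=1,\dots,S$ uses

$$
r_s=r_\circ^{(3/2)^{S-s}},\qquad J_s=20\Big\lceil\frac{6L}{\log r_s}+\lambda\log r_s\Big\rceil,\qquad n_s=\Big\lceil\frac{T}{J_sr_s^{16}}\Big\rceil .
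$$

The remaining steps evaluate any design in $\mathcal X_{S+1}$. Early phases have regret to spare, so they use large ratios and need few rounds. This makes the total number of calls a geometric sum.

## 5 Theory

Our first result is that logarithmically many calls recover the known-kernel rate. Appendix A.1 gives the rigorous statement.

**Theorem 5.1 (Sufficiency of few calls).** *If the compiler is $1/100$-faithful on average, the harness makes $O(\log KT)$ calls and has $\mathbb ER_T=O(U_T)$. If the compiler is exact, then for any $N\ge840$ it can make at most $N$ calls and have $\mathbb ER_T\le C(KT)^{C/N}U_T$, where $C$ is an absolute constant.*

The first bound has no term linear in $T$, although the compiler's error never decays. The proof uses only the one-dimensional marginals of $h$, so the compiler need not express any correlations correctly.

Context often supplies constraints, such as monotonicity or orderings between designs, that make the belief non-Gaussian. Appendix A.2 covers these.

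**Corollary 5.2 (Convex constraints).** *If the true belief is a GP conditioned on a convex set, Theorem 5.1 holds with $U_T$ replaced by $L\sqrt{T\Gamma}$, where $\Gamma$ refers to the unconditioned GP.*

The next result applies to all policies, including those that adapt to observations between calls.

**Theorem 5.3 (Necessity of the calls).** *Let $K=T^3$, with $T$ large, and consider any policy making at most $N$ calls.*

*(a) If $1\le N\le\log T/(180\log\log T)$, there is a belief with $\gamma_T\le T^{1-1/(40N)}$ on which the exact point-mass compiler leaves $\mathbb ER_T\ge T\sqrt{\log T}/50$.*

*(b) For any $\varepsilon\in(0,1)$, there are a belief with $\gamma_T=0$ and an $\varepsilon$-faithful compiler for which $\mathbb ER_T\ge\varepsilon^NT/2$.*

In part (a), the best designs are hidden beneath $N+1$ layers of decoys, and each call exposes at most one further layer. Appendices A.3 and A.4 give the proofs.

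On these beliefs, $U_T\le2T^{1-1/(80N)}\sqrt{\log T}$ in (a), and $U_T=2\sqrt T\log T$ in (b). Combining the two theorems gives the following worst-case rates for $K=T^3$.

| Compiler | Goal | Answer |
|---|---|---|
| $\varepsilon$-faithful, fixed $0<\varepsilon\le1/100$ | regret $O(U_T)$ | $\Theta(\log T)$ calls |
| Exact | regret $U_T(\log T)^a$, fixed $a>0$ | $\Theta(\log T/\log\log T)$ calls |
| Exact, $840\le N\le\frac{\log T}{180\log\log T}$ | least regret with $N$ calls | $T^{\Theta(1/N)}U_T$ |

## 6 Conclusion

A compiler that is correct only on average needs to be called only logarithmically often, whatever the kernel. In particular, logarithmically many posterior draws suffice for the generic guarantee of Thompson sampling.

Our constants are very large, and we report no experiments. On-average faithfulness requires the compiler to account for the history, and we do not claim that current LLMs satisfy it. Three questions remain open. For exact compilers and regret $O(U_T)$, the bounds differ by a factor $\log\log T$. The beliefs in Theorem 5.3(a) have large information gain, so smoother classes may need fewer calls. Finally, we do not know whether $\log K$ calls are necessary when $K$ is superpolynomial in $T$.

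## A Theory: full statements and proofs

Throughout, $C$ and $T_0$ are absolute constants, and $C$ may change between occurrences.

### A.1 Regret with few calls

**Theorem A.1 (Sufficiency of few calls: rigorous version).** *Suppose that at every call the conditional law of $h$ is within total variation $\varepsilon$ of some law with the same one-dimensional marginals as the current posterior. Let $T\ge T_0$.*

*(a) If $\varepsilon\le1/100$, the harness with $r_\circ=2^{40}$ and $\lambda=480$ makes at most $CL$ calls, and $\mathbb ER_T\le CU_T$.*

*(b) If $\varepsilon=0$ and $N\ge840$, the harness with $\log r_\circ=\max\{40\log2,\,840L/N\}$ and $\lambda=0$ makes at most $N$ calls, and $\mathbb ER_T\le C(KT)^{8400/N}U_T$.*

Write $\Delta=\max f-\min f$. The Gaussian maximal inequality gives $\mathbb E\Delta^2\le CL$. Hence, for $T<T_0$, any fixed design has regret $O(U_T)$ without calls.

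**Counting calls and evaluations.** In both cases $\log r_\circ\le L$. If $S>1$, minimality of $S$ gives $r_1^{16}<T^{3/4}$. Thus $\log r_s\le L$ for all $s$. Since $\log r_s$ is geometric with ratio $3/2$,

$$
\sum_sJ_s\le\frac{420L}{\log r_\circ}+60\lambda L,\qquad\sum_s\frac1{r_s}\le1.\tag{A1}
$$

Each round makes two calls, which proves both call counts. Phase $s$ makes $B_s=J_sn_s$ evaluations, where

$$
Tr_s^{-16}\le B_s\le Tr_s^{-16}+J_s.\tag{A2}
$$

Because $L\le2\sqrt T$, we have $\sum_sB_s\le T$ for $T\ge T_0$.

**Ideal draws.** Using fresh randomness, couple each $h$ to an *ideal* draw $\tilde h$ with exact marginals, so that $h\ne\tilde h$ with conditional probability at most $\varepsilon$. Include the ideal draws in the past. The law of $f$ given the past remains the posterior, because no draw depends on $f$ except through the evaluations. A round is *corrupted* if either of its draws differs from its ideal draw.

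Within a phase we drop the index $s$. Let $\tau_j(x)$ be the posterior standard deviation just after the evaluations of round $j$, and put

$$
v_j=\sum_xp_j(x)\tau_j(x)^2,\qquad\tilde D_j=|\tilde h_j-\tilde h_j'|.
$$

Given the past at that moment, both $\tilde h_j(x)-\tilde h_j'(x)$ and $\tilde h_j(x)-f(x)$ have law $\mathcal N(0,2\tau_j(x)^2)$.

**Lemma A.2 (Few promotions).** *In each phase, each design is promoted at most $J/20$ times.*

*Proof.* A round multiplies at most a $1/r$ fraction of the weight by $r$, so the total weight at most doubles. A design promoted $\nu$ times therefore satisfies $r^\nu\le K2^J$. Since $J\ge120L/\log r$ and $r\ge2^{40}$, we get $\nu\le J/120+J/40\le J/20$. ∎

**Lemma A.3 (Variance budget).** *With probability at least $1-1/T$, every phase satisfies $n\sum_jv_j\le8\Gamma$.*

*Proof.* Let $Z_t=\sigma_{t-1}^2(x_t)\in[0,1]$, and let $\bar Z_t$ be its conditional mean just before $x_t$ is drawn. The information identity of Srinivas et al. (2010) gives $\sum_t\log(1+Z_t)\le2\gamma_T$ on every path. Hence $\sum_tZ_t\le3\gamma_T$.

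Since $e^{-z}\le1-z/2$ on $[0,1]$, the variable $\exp\sum_t(\bar Z_t/2-Z_t)$ has mean at most 1. By Markov's inequality, with probability at least $1-1/T$,

$$
\sum_t\bar Z_t\le6\gamma_T+2\log T\le8\Gamma.
$$

Posterior variances decrease with time, so $\bar Z_t\ge v_j$ for each of the $n$ steps of round $j$. ∎

**Lemma A.4 (Good event).** *With probability at least $1-4/T$, the following hold in all phases:*

1. *$\Delta\le6\sqrt L$.*
2. *$|\tilde h_j(x)-f(x)|\le\beta\tau_j(x)$ for all $j$ and $x$.*
3. *$n\sum_jv_j\le8\Gamma$.*
4. *For each $x$, at most $J/20$ rounds have $\tilde D_j(x)<\tau_j(x)/r$. Also, at most $J/20$ rounds have $\sum_xp_j(x)\tilde D_j(x)^2>2rv_j$.*

*Proof.* We bound each failure probability by $1/T$. For item 1, use $\Pr(\max|f-\mu|>2\sqrt L)\le2Ke^{-2L}$. Item 2 concerns at most $KT$ pairs, each failing with probability at most $2e^{-\beta^2/4}=2e^{-4L}$. Item 3 is Lemma A.3.

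Each event counted in item 4 has conditional probability at most $1/r$. For the first kind this follows from the bound on the normal density, and for the second from Markov's inequality. A union bound over subsets of rounds shows that a given count exceeds $J/20$ with probability at most

$$
2^Jr^{-J/20}\le r^{-J/40}\le e^{-3L}.
$$

There are at most $(K+1)T$ counts. ∎

Call a phase *spoiled* if more than $J/20$ of its rounds are corrupted.

**Lemma A.5 (Accuracy of a phase).** *On the good event, an unspoiled phase satisfies*

$$
\max_{x\in\mathcal X_s}|\hat f(x)-f(x)|\le W\le72\,r^{10}\,U_T/T.
$$

*Proof.* By item 3, at most $J/20$ rounds have $v_j>160\Gamma/B$. Discard these rounds, the corrupted rounds, and those in the second count of item 4. At least $17J/20$ rounds remain. In each, Markov's inequality under $p_j$ and (A2) give

$$
q_j^2\le r\sum_xp_j(x)D_j(x)^2\le2r^2v_j\le320\,r^{18}\,\Gamma/T.
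$$

Thus $\hat q\le18r^9\sqrt{\Gamma/T}$, which bounds $W$.

Now fix $x\in\mathcal X_s$. At least $17J/20$ rounds have $q_j\le\hat q$. Discard the corrupted rounds, those in which $x$ is promoted, and those with $\tilde D_j(x)<\tau_j(x)/r$. At least $14J/20$ rounds remain, and in each,

$$
|h_j(x)-f(x)|\le\beta\tau_j(x)\le\beta rD_j(x)\le\beta rq_j\le W.
$$

These rounds form a strict majority, so the median is within $W$ of $f(x)$. ∎

*Proof of Theorem A.1.* Put $g_1=6\sqrt L$ and $g_{s+1}=288r_s^{10}U_T/T$. For $2\le s\le S$, the schedule gives $g_s=288r_s^{15}U_T/T$.

Work on the good event. If no phase before $s$ is spoiled, Lemma A.5 and induction show that $\mathcal X_s$ contains a maximiser of $f$, and that all its members have regret at most $\min\{g_1,g_s\}$. The active sets are nested. So if $s$ is the first spoiled phase, all steps from that phase onwards cost at most $Tg_s$ in total. Therefore

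$$
R_T\le\sum_{s=1}^SB_s\min\{g_1,g_s\}+Tg_{S+1}+\sum_{s=1}^STg_s\,\mathbf 1\{s\text{ is spoiled}\}.
$$

In case (b), no phase is spoiled. In case (a), a round is corrupted with conditional probability at most $0.02$. The Azuma–Hoeffding inequality and $J_s\ge9600\log r_s$ then give

$$
\Pr(s\text{ is spoiled})\le e^{-2(0.03)^2J_s}\le r_s^{-16}.
$$

By (A2), the good event contributes at most

$$
2\sum_{s=1}^STr_s^{-16}g_s+g_1\sum_{s=1}^SJ_s+288\,r_\circ^{10}U_T
$$

to the expected regret. In the first sum, the term $s=1$ is at most $6\sqrt{TL}$, because $r_1^{16}\ge\sqrt T$. Each later term equals $288U_T/r_s$, and these sum to $O(U_T)$ by (A1). Also $g_1\sum_sJ_s\le CL^{3/2}\le C\sqrt{TL}$.

By Cauchy–Schwarz, the complement of the good event contributes at most $T\sqrt{4\,\mathbb E\Delta^2/T}\le C\sqrt{TL}$. Hence $\mathbb ER_T\le Cr_\circ^{10}U_T$. Substituting $r_\circ$ proves both claims. ∎

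### A.2 Convex constraints

**Corollary A.6 (Convex constraints: rigorous version).** *Let $f$ have a log-concave density $\psi$ with respect to $\mathrm{GP}(\mu,k)$, where $k(x,x)\le1$ and $|\mathbb Ef(x)|\le1$. With $\beta=CL$, Theorem A.1 holds with $U_T$ replaced by $L\sqrt{T\Gamma}$.*

*Proof.* We use two standard facts. Reweighting a Gaussian by a log-concave function does not increase its covariance (Brascamp and Lieb, 1976). A centred log-concave variable with standard deviation $\tau>0$ has density at most $1/\tau$, and exceeds $u\tau$ in absolute value with probability at most $e^{1-u}$ (Lovász and Vempala, 2007).

Let $\tau_j$ refer to the true posterior, while $\sigma_t$ and $v_j$ still refer to the unconstrained GP. Lemma A.3 is unchanged. The true posterior is the GP posterior reweighted by $\psi$, so $\sum_xp_j(x)\tau_j(x)^2\le v_j$.

Marginals and independent differences of log-concave variables are log-concave. The two facts therefore give Lemma A.4 with $\Delta\le CL$ in item 1, $\beta/2$ in item 2, and $\tau_j/(2r)$ in item 4. They also give $\mathbb E\Delta^2\le CL^2$. Lemma A.5 and the summation then apply with $CL$ in place of $\sqrt L$. ∎

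### A.3 The lower bound for exact compilers

This subsection proves Theorem 5.3(a). All $o(1)$ terms are uniform over the policy and the permitted values of $N$. Put

$$
\ell=\log T,\qquad m=T^{1/(20N)},\qquad d=\lceil T/m\rceil.
$$

Then $m\ge\ell^9$ and $T^{0.95}\le d\le T$.

**A random belief.** Each design independently receives a label and a feature $\phi_x\sim\mathcal N(0,I_d)$. The label is $\star$ with probability $\pi_\star=d/K$. Otherwise it is a layer $j\in\{1,\dots,N+1\}$, with probability $\pi_j\propto m^{-2(j-1)}$. For large $T$,

$$
\pi_j\ge\tfrac12T^{-1/10},\qquad\sum_{j'>j}\pi_{j'}\le2m^{-2}\pi_j.\tag{A3}
$$

Let $\omega$ denote all labels and features. With independent $\theta_j\sim\mathcal N(0,I_d)$ and $\xi_x\sim\mathcal N(0,1)$, set

$$
f(x)=\begin{cases}\langle\phi_x,\theta_j\rangle/(2\sqrt d)&\text{if $x$ has label $j$},\\ \xi_x&\text{if $x$ has label $\star$}.\end{cases}
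$$

Given $\omega$, this is a centred GP.

Call $\omega$ *admissible* if at most $2d$ designs have label $\star$ and all $\|\phi_x\|^2\le4d$. This has probability $1-o(1)$. An admissible kernel has diagonal at most 1 and rank at most $(N+3)d$. Hence

$$
\gamma_T\le\tfrac12(N+3)d\log(1+T)\le\ell^2T/m\le T^{1-1/(40N)}.
$$

**The calls.** By adding calls after the last evaluation, assume that there are exactly $N$. Call $a$ draws $(\theta_j^a)_j$ and $(\xi_x^a)_x$ from their posterior given $\omega$ and the evaluations. It returns the function $h^a$ built from them by the formula for $f$.

A design is *fresh* until it is first evaluated. For fresh $x$, we realise $\xi_x^a$ as the $a$-th coordinate of an independent vector $\zeta_x\sim\mathcal N(0,I_N)$ drawn at the outset.

*Stage* $i\in\{0,\dots,N\}$ is the period in which exactly $i$ calls have been made. In that stage, define

$$
u_x=2\big(h^1(x),\dots,h^i(x)\big),\qquad G_j^i=\big[\langle\theta_j^a,\theta_j^b\rangle/d\big]_{a,b\le i}.
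$$

Each $G_j^i$ is almost surely nonsingular, since posterior draws have densities and $N\le d$. Write $\varphi_G$ for the $\mathcal N(0,G)$ density, with $\varphi=1$ in stage 0.

Let $\eta_x=(\text{label of }x,\phi_x,\xi_x,\zeta_x)$. Let $\mathcal G$ consist of the policy's random seed, the transcript, all $\theta_j$, all $\theta_j^a$ drawn so far, and $\eta_x$ for every evaluated $x$. The policy's next choice is $\mathcal G$-measurable.

**Lemma A.7 (Posterior of a fresh design).** *Given $\mathcal G$ in stage $i$, a fresh design has labels $j$ and $\star$ with probabilities proportional to $\pi_j\varphi_{G_j^i}(u_x)$ and $\pi_\star\varphi_{4I}(u_x)$. Its value $\xi_x$ is standard normal and independent of its label.*

*Proof.* Initially the $\eta_x$ are independent given $\mathcal G$. The information grows in three ways.

- An evaluation reveals independent noise and $\eta_x$, for one $\mathcal G$-measurable design $x$.
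- A call first draws the $\theta_j^a$, and the $\xi_x^a$ of evaluated designs. Their law depends only on evaluated designs, so they reveal nothing about fresh ones.
- The call then reveals each fresh $h^a(x)$, which is a $\mathcal G$-measurable function of $\eta_x$ alone.

By induction, the fresh $\eta_x$ remain independent. Each has its prior law conditioned on $u_x$, with the vectors $\theta_j^a$ treated as fixed. For fixed vectors, $u_x$ is $\mathcal N(0,G_j^i)$ under label $j$ and $\mathcal N(0,4I)$ under label $\star$. It does not involve $\xi_x$. Bayes' rule gives the claim. ∎

Call stage $i$ *masked* if

$$
\|u_x\|^2\le\ell^2\ \text{ for all }x,\qquad\|G_j^i-I\|_{\mathrm{op}}\le\ell^{-2}\ \text{ for all }j\ge i+1.
$$

This is $\mathcal G$-measurable at the start of the stage, and stage 0 is always masked. In a masked stage, for $j\ge i+1$,

$$
\Big|\log\frac{\varphi_{G_j^i}(u_x)}{\varphi_I(u_x)}\Big|\le\tfrac12|\log\det G_j^i|+\tfrac12\big|u_x^\top\big((G_j^i)^{-1}-I\big)u_x\big|\le2.
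$$

Also $\varphi_{4I}(u)/\varphi_I(u)\le e^{\|u\|^2/2}$ and $\pi_\star\le T^{-2}$. Comparing with label $i+1$ in Lemma A.7 and using (A3), every fresh design in a masked stage satisfies

$$
\Pr(\text{label is a layer}\ge i+2\mid\mathcal G)\le2e^4m^{-2},\tag{A4}
$$

$$
\Pr(\text{label is }\star\mid\mathcal G)\le2e^2\,T^{-1.9}e^{\|u_x\|^2/2}.\tag{A5}
$$

**Lemma A.8 (Persistence of masking).** *With probability $1-o(1)$, all stages are masked.*

*Proof.* Let $V$ count the first evaluations that occur in a masked stage $i$ and hit a layer at least $i+2$, summed over $i$. By (A4), $\mathbb EV\le2e^4T/m^2\le2e^4d/\ell^9$. Thus $V\le d/\ell^8$ with probability $1-o(1)$.

Given $\omega$, a posterior draw is marginally distributed as the prior. So $\|\theta_j^b\|^2$ has law $\chi_d^2$. For admissible $\omega$, each $h^b(x)$ is centred normal with variance at most 1. A union bound gives $|h^b(x)|\le3\sqrt\ell$ for all $b$ and $x$ with probability $1-o(1)$. Then $\|u_x\|^2\le36N\ell\le\ell^2$ in every stage.

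For a layer $j$ and a call $b$, let $M$ be the orthogonal projection onto the span of the features of label-$j$ designs evaluated before call $b$. The evaluations carry no information about $(I-M)\theta_j$. Hence, given $\omega$, the transcript and the earlier draws, $(I-M)\theta_j^b\sim\mathcal N(0,I-M)$.

By Chebyshev's inequality, each of the following fails with probability $O(d^{-1/2})$, for any $j$ and $a<b$:

$$
\big|\|\theta_j^b\|^2-d\big|\le d^{3/4},\qquad\|(I-M)\theta_j^b\|^2\ge d-\operatorname{rank}M-d^{3/4},
$$

$$
|\langle\theta_j^a,(I-M)\theta_j^b\rangle|\le d^{1/4}\|\theta_j^a\|.
$$

The first bound also applies to $b=1$. There are $O(N^3)$ such events, so all hold with probability $1-o(1)$. Work on the intersection of the events above.

Suppose that stages $0,\dots,i-1$ are masked, and take $j\ge i+1$ and $a<b\le i$. A label-$j$ design evaluated before call $b$ was first evaluated in a masked stage $i'\le i-1$. Since $j\ge i'+2$, it is counted in $V$. So $\operatorname{rank}M\le V$, and

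$$
\|M\theta_j^b\|^2=\|\theta_j^b\|^2-\|(I-M)\theta_j^b\|^2\le V+2d^{3/4}.
$$

For large $T$, it follows that

$$
|(G_j^i)_{ab}|\le\frac{\|\theta_j^a\|}{d}\Big(\sqrt{V+2d^{3/4}}+d^{1/4}\Big)\le2\ell^{-4}.
$$

The diagonal entries are within $d^{-1/4}\le2\ell^{-4}$ of 1. Therefore $\|G_j^i-I\|_{\mathrm{op}}\le2N\ell^{-4}\le\ell^{-2}$, and stage $i$ is masked. ∎

**Lemma A.9 (All evaluations are poor).** *With probability $1-o(1)$, every evaluated design has $f(x)\le\sqrt{7\ell/4}$, while $\max f\ge\sqrt{15\ell/8}$.*

*Proof.* With probability $1-o(1)$, all $\|\theta_j\|^2\le(1+o(1))d$. Given these vectors, a design in a layer exceeds $\sqrt{7\ell/4}$ with probability at most $T^{-7/2+o(1)}$. A union bound covers all $T^3$ designs.

Next, count the designs with label $\star$ that are first evaluated in masked stages. By (A5), those with $\|u_x\|^2\le3\ell$ at that moment have expected number at most $2e^2T^{0.6}$. Every other one satisfies $\|\zeta_x\|^2>3\ell/4$. The expected number of such designs in all of $\mathcal X$ is

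$$
d\,\Pr(\chi_N^2>3\ell/4)\le T\,2^{N/2}\,T^{-3/16}=T^{13/16+o(1)},
$$

where we used $\mathbb Ee^{\chi_N^2/4}=2^{N/2}$ and $N=o(\ell)$.

By Lemma A.7, at its first evaluation a design with label $\star$ exceeds $\sqrt{7\ell/4}$ with conditional probability at most $T^{-7/8}$. The probability that this happens in some masked stage is therefore at most $T^{-1/16+o(1)}$. Lemma A.8 completes the first claim.

Finally, the designs independently have label $\star$ and $\xi_x\ge\sqrt{15\ell/8}$ with probability $(d/K)\,T^{-15/16-o(1)}$. Their expected number is at least $T^{0.95-15/16-o(1)}\to\infty$, so one exists with probability $1-o(1)$. ∎

*Proof of Theorem 5.3(a).* With probability $1-o(1)$, $\omega$ is admissible and the conclusion of Lemma A.9 holds. So for large $T$, some admissible $\omega$ gives that conclusion conditional probability at least $1/2$. Regret is non-negative, and hence for this belief

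$$
\mathbb ER_T\ge\tfrac12\Big(\sqrt{15/8}-\sqrt{7/4}\Big)T\sqrt\ell\ge T\sqrt\ell/50.\qquad∎
$$

### A.4 The lower bound for imperfect compilers

*Proof of Theorem 5.3(b).* Choose $x^\circ$ uniformly from $\mathcal X$, and let $k=0$ and $\mu=\mathbf 1_{\{x^\circ\}}$. At each call, independently, the compiler returns $\mathrm{GP}(0,0)$ with probability $\varepsilon$ and $\mathrm{GP}(\mu,0)$ otherwise. It is $\varepsilon$-faithful on average.

Draw the compiler's $N$ coins in advance. With probability $\varepsilon^N$, independently of $x^\circ$, they all select $\mathrm{GP}(0,0)$. On this event, the run coincides with a run on $f\equiv0$ until $x^\circ$ is evaluated. That run visits at most $T$ designs and is independent of $x^\circ$. It therefore misses $x^\circ$ with probability at least $1-T/K\ge1/2$, in which case the regret is $T$. Averaging over $x^\circ$ gives a belief with $\mathbb ER_T\ge\varepsilon^NT/2$. ∎
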